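# ON THE UNIFORM CONVERGENCE OF RELATIVE FREQUENCIES WHEN THE TRIALS ARE FUNCTIONS OF OVERLAPPING SETS OF INDEPENDENT VARIABLES

Claude

*Autonomous unpublished manuscript*

## Introduction

Vapnik and Chervonenkis [1, Theorem 2] proved that in $l\ge 2/\varepsilon^2$ independent, identically distributed trials, the largest difference $\pi^{(l)}$ between relative frequency and probability over a class of events $S$ satisfies

$$\mathbf P(\pi^{(l)}>\varepsilon)\le 4m^S(2l)\,e^{-\varepsilon^2l/8},\tag{1}$$

where $m^S$ is the growth function. Observations, however, are often computed from a common stock of independent variables, as the records of the players in a tournament are computed from the games. It may then happen that no two observations are independent, and the permutation argument behind (1) is lost.

We first show that if each variable enters at most $\kappa$ observations, then (1) remains true with $l/\kappa$ in place of $l$, however many variables each observation uses. For a class of finite dimension $d$, the constant $1/8$ can be raised asymptotically to the optimal value $2$, and $\mathbf E\pi^{(l)}$ is at most of order $\sqrt{\kappa d/l}$. We then determine, for every prescribed pattern of overlaps and up to absolute factors, the worst possible size of $\pi^{(l)}$ over classes of dimension $d$. This gives a necessary and sufficient condition on the pattern for uniform convergence regardless of the distributions.

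For independent trials the exponent $2$ and the order $\sqrt{d/l}$ are known [2]–[5]; what is new here is that they survive overlapping. For a single event, the bound $2e^{-2\varepsilon^2l/\kappa}$ follows from Finner's inequality [6] and was proved in [7]. Weighted versions appear in [8], where uniformity comes from coverings in the supremum norm; for events this amounts to counting the members of $S$. Hoeffding's method of splitting a sample into independent subsamples [9], developed in [10] and [11], does handle infinite classes, but gives nothing when every two observations overlap. The theorem of [12] for ergodic sequences gives no rate. We do not consider the distribution-dependent entropy criterion of [1].

Let $\xi_1,\dots,\xi_M$ be independent random elements, called *sources*, and write $\xi_U=(\xi_j)_{j\in U}$. A *pattern* is a list $J_1,\dots,J_l$ of nonempty subsets of $\{1,\dots,M\}$. A *sample with this pattern* consists of observations

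$$x_i=F_i(\xi_{J_i}),\qquad i=1,\dots,l,$$

where the $F_i$ are arbitrary measurable maps into a space $X$. Put

$$\kappa=\max_j\#\{i:j\in J_i\},\qquad n=l/\kappa .$$

Let $P_i$ be the law of $x_i$; these laws need not coincide. For a class $S$ of measurable subsets of $X$, set

$$\nu_A=\frac1l\sum_i1_A(x_i),\qquad P_A=\frac1l\sum_iP_i(A),\qquad \pi^{(l)}=\sup_{A\in S}|\nu_A-P_A|.$$

To avoid questions of measurability, all classes are taken to be countable.

## 1. Sufficient Conditions in Terms of the Overlap

**1. Definitions and examples.** The growth function $m^S(r)$ is the largest number of subsamples that $S$ induces in a sample of size $r$. The *dimension* of $S$ is the largest $r$ with $m^S(r)=2^r$. If the dimension does not exceed a real number $d$, then by [1, Lemma 1], in the form given by Sauer [13],

$$m^S(r)\le\sum_{k\le d}\binom rk\le z^{-d}(1+z)^r,\qquad 0<z\le1.\tag{2}$$

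Example 1. If $J_i=\{i\}$, the trials are independent and $n=l$.

Example 2. Take one source for each pair of indices, and let $x_i$ be any function of the $l-1$ sources involving $i$. This describes the players of a tournament, or the vertices of a random graph with independent edges. Every two observations overlap, but $\kappa=2$.

Example 3. Let the sources be the points of a projective plane of order $k$, and let the $J_i$ be its lines. Again every two observations overlap, and $n>k$.

We shall use Finner's inequality [6]. *Let finitely many nonnegative functions $f_\omega$ depend respectively only on $\xi_{W_\omega}$, and let the numbers $\alpha_\omega\ge0$ satisfy $\sum_{\omega:\,j\in W_\omega}\alpha_\omega\le1$ for every $j$. Then*

$$\mathbf E\prod_\omega f_\omega^{\alpha_\omega}\le\prod_\omega(\mathbf Ef_\omega)^{\alpha_\omega}.\tag{3}$$

One well-known consequence is

$$m^S(r)\le m^S(k)^{r/k},\qquad r\ge k.\tag{4}$$

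To obtain it, regard the induced subsamples as a subset of $\{0,1\}^r$ with the uniform measure. Then apply (3), with weights $1/k$, to the indicators of its projections on the $r$ cyclic intervals of length $k$.

The variable $\pi^{(l)}$ is an increasing limit of the corresponding variables for finite subclasses. In proving upper bounds we therefore assume that $S$ is finite. After identifying the points that $S$ does not separate, we may assume that $X$ is finite too.

**2. Two estimates for independent trials.** In this subsection $y_1,\dots,y_N$ are independent, with arbitrary laws $Q_1,\dots,Q_N$. Fix $b>0$, put $\tau=e^b-1$, and let

$$T_N=\mathbf E\max_{A\in S}\prod_{a=1}^N\frac{e^{b1_A(y_a)}}{1+\tau Q_a(A)}.$$

This is a sum of maximal likelihoods in the sense of Shtarkov [14]. We estimate it by rejection sampling from a common pool of points; a related coupling is used in [15].

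**Lemma 1.** *There is a random integer $R\ge0$ such that $T_N\le\mathbf E\,m^S(R)$ and $\mathbf E(1+z)^R=(1-\tau z)^{-N}$ for $0\le z<1/\tau$. If the dimension of $S$ is at most $d$, where $d>0$, then*

$$\ln T_N\le h_d(N):=d+d\ln(e^b+\tau N/d).\tag{5}$$

PROOF. Let $Q^A$ be the product law whose density with respect to $Q_1\times\dots\times Q_N$ is the product in the definition of $T_N$. Then $T_N=\sum_y\max_AQ^A(y)$. For each $y\in X^N$ fix a maximizing set $\hat A(y)$.

Independently for each $a$, draw an infinite sequence of independent points from $Q_a$, and mark each point independently with probability $e^{-b}$. Let $Y_a^A$ be the first point that is marked or lies in $A$. Points of $A$ are accepted with probability $1$ and other points with probability $e^{-b}$, so $Y^A=(Y^A_a)_{a\le N}$ has law $Q^A$. Hence

$$T_N=\sum_A\mathbf P\{\hat A(Y^A)=A\}=\mathbf E\,\#\{A:\hat A(Y^A)=A\}.$$

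The last count is at most the number of distinct vectors $Y^A$. Let $R$ be the total number of points that precede the first marks of the $N$ sequences. Given the points and marks, $Y^A$ is determined by the subsample that $A$ induces in these $R$ points. Thus $T_N\le\mathbf E\,m^S(R)$. The variable $R$ is a sum of $N$ independent geometric variables of mean $\tau$, which gives its generating function.

Finally, use (2) with $z=d/(\tau N+e^bd)$. For this value, $(1-\tau z)^{-1}=1+\tau d/(\tau N+d)\le1+d/N$, and (5) follows.

The second estimate is standard.

**Lemma 2.** *There is an absolute constant $K$ with the following property. Let $S$ have dimension at most $d$, where $d\ge1$, and let $w_a\ge0$. Put $v=\sum_aw_a^2$ and $Z=\max_A|\sum_aw_a(1_A(y_a)-Q_a(A))|$. Then*

$$\ln\mathbf Ee^{\beta Z}\le\beta K\sqrt{dv}+\beta^2v/8,\qquad\beta\ge0.$$

PROOF. Assume $v>0$. Symmetrize by random signs and condition on the $y_a$. The resulting process is sub-Gaussian for $\sqrt v$ times the distance in $L_2(Q)$, where $Q=v^{-1}\sum w_a^2\delta_{y_a}$. By [4], for $0<\delta\le1$ the class is covered by $(C/\delta)^{2d}$ balls of radius $\delta$ in $L_2(Q)$, with $C$ absolute. Dudley's entropy bound [16, Corollary 2.2.8] therefore gives $\mathbf EZ\le K\sqrt{dv}$. Changing $y_a$ changes $Z$ by at most $w_a$, so the bounded differences inequality [17] gives $\ln\mathbf Ee^{\beta(Z-\mathbf EZ)}\le\beta^2v/8$.

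**3. Main lemma.** A set of observations becomes independent once we condition on the sources that they share. This leaves their conditional laws to be estimated. If the observations are chosen at random and are not too numerous, the remaining problem has the same form as the original one, but a smaller overlap. The step can then be repeated with larger and larger numbers of observations.

Call positive weights $\lambda_1,\dots,\lambda_l$ *admissible* if $\sum_{i:\,j\in J_i}\lambda_i\le1$ for every $j$ (cf. [8]). The weights $\lambda_i=1/\kappa$ are admissible. Fix admissible weights and a number $0<\rho<1$, and put

$$L=\sum_i\lambda_i,\qquad p_s=\rho^s/L,\qquad N_s=\lceil\rho/p_s\rceil,\qquad s=0,1,\dots$$

A *fragment* is a pair $(i,U)$ with $U\subset J_i$. Let $\mu_{i,U}$ be the conditional law of $x_i$ given $\xi_U$, obtained by integrating out the other sources. Thus $\mu_{i,J_i}=\delta_{x_i}$ and $\mu_{i,\varnothing}=P_i$.

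We define distributions $\Pi_s$ on the fragments. The distribution $\Pi_0$ gives mass $\lambda_i/L$ to $(i,J_i)$. Given $\Pi_s$, draw from it a list $\omega$ of $N_s$ independent fragments $(i_a,U_a)$, independently of the sources. Let $V$ be the set of those $j$ that belong to at least two of the $U_a$. Then $\Pi_{s+1}$ is the law of $(i_1,U_1\cap V)$. Write

$$\mu_a=\mu_{i_a,U_a},\qquad\mu_a'=\mu_{i_a,U_a\cap V},$$

and denote by $\langle\cdot\rangle_s$ the average over $\omega$ with the sources held fixed. This average is a finite sum.

**Lemma 3.** (a) *For every bounded function $g(i,\mu)$,*

$$\sum_i\frac{\lambda_i}{L}\bigl[g(i,\delta_{x_i})-g(i,P_i)\bigr]=\sum_{s=0}^\infty\frac1{N_s}\Bigl\langle\sum_{a=1}^{N_s}\bigl[g(i_a,\mu_a)-g(i_a,\mu_a')\bigr]\Bigr\rangle_s.\tag{6}$$

(b) *Fix $\omega$ and, given all the sources, draw points $y_a$ independently from the laws $\mu_a$. Given $\xi_V$ alone, these points are independent with laws $\mu_a'$.*

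(c) *If, for each $\omega$, $Z_\omega$ is a bounded function of the sources in $\bigcup_aU_a$, then*

$$\ln\mathbf E\exp\frac{\langle Z_\omega\rangle_s}{N_sp_s}\le\frac{\langle\ln\mathbf Ee^{Z_\omega}\rangle_s}{N_sp_s}.\tag{7}$$

PROOF. We claim that, for all $j$ and $s$,

$$\Pi_s\{j\in U\}\le p_s.\tag{8}$$

For $s=0$ this is admissibility. If it holds for $s$, the probability that $j$ belongs to $U_1$ and to another $U_a$ is at most $(N_s-1)p_s^2\le\rho p_s=p_{s+1}$. This proves (8).

Let $G_s$ be the mean of $g(i,\mu_{i,U})$ under $\Pi_s$. By symmetry in $a$, the term of index $s$ in (6) equals $G_s-G_{s+1}$. The law of $i$ is the same under every $\Pi_s$, and $\Pi_s\{U\ne\varnothing\}\le Mp_s\to0$. Hence $G_s\to\sum_i(\lambda_i/L)g(i,P_i)$, which proves (a).

The sets $U_a\setminus V$ are disjoint. Given $\xi_V$, the random measures $\mu_a$ are therefore independent, and their means are $\mu_a'$. This proves (b).

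By (8), a given $j$ belongs to $\bigcup_aU_a$ with probability at most $N_sp_s$. We may thus apply (3) to $f_\omega=e^{Z_\omega}$, taking for $\alpha_\omega$ the probability of $\omega$ divided by $N_sp_s$. This gives (7), and the lemma is proved.

Summands with $U_a=\varnothing$ vanish in (6). The term of index $s$ is consequently $O(\rho^s)$ uniformly in the sources, even if a maximum over finitely many functions $g$ is taken inside the average. This justifies the use of Hölder's inequality for the infinite series below.

**4. Conditions for uniform convergence**

**Theorem 1.** *Suppose that each source enters at most $\kappa$ of the $l$ observations, and let $n=l/\kappa$. Then, for every class $S$ and every $\varepsilon>0$,*

$$\mathbf P(\pi^{(l)}>\varepsilon)\le4m^S(\lceil2n\rceil)\,e^{-\varepsilon^2n/8}.\tag{9}$$

*If $S$ has dimension at most $d$, where $d\ge1$, then also*

$$\mathbf P(\pi^{(l)}>\varepsilon)\le2\exp\bigl(-2\varepsilon^2n+\varepsilon\sqrt{8nH}\bigr),\qquad H=d\Bigl[2+4\varepsilon+\ln\Bigl(1+\frac{4\varepsilon n}d\Bigr)\Bigr].\tag{10}$$

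**Corollary.** *For a class of finite dimension and any sequence of such samples, $\pi^{(l)}\to0$ in probability if $\kappa/l\to0$, and with probability one if $(\kappa\ln l)/l\to0$.*

PROOF. 1°. Fix $b>0$. Let $h\ge0$ be a function on $(0,\infty)$ such that $h(N)/N$ is nonincreasing and $\ln T_N\le h(N)$ for all integers $N\ge1$ and all laws $Q_a$. We show that, for $0<\rho<1$,

$$\mathbf P\{\max_A(\nu_A-P_A)>\varepsilon\}\le\exp\Bigl\{-(1-\rho)\Bigl[n\Bigl(b\varepsilon-\frac{b^2}8\Bigr)-\Sigma\Bigr]\Bigr\},\qquad\Sigma=\sum_{s=0}^\infty\rho^{s-1}h(n\rho^{1-s}).\tag{11}$$

Take $\lambda_i=1/\kappa$, so that $L=n$, and apply (6) to $g(i,\mu)=\ln(1+\tau\mu(A))$. We have $g(i,\delta_x)=b1_A(x)$, while $g(i,P_i)\le bP_i(A)+b^2/8$ by Hoeffding's lemma [9]. Therefore

$$b\max_A(\nu_A-P_A)-\frac{b^2}8\le\sum_sD_s,$$

where

$$D_s=\frac{\langle Z_\omega\rangle_s}{N_s},\qquad Z_\omega=\max_A\sum_a\ln\frac{1+\tau\mu_a(A)}{1+\tau\mu_a'(A)}.$$

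For the points of Lemma 3(b), $\prod_a(1+\tau\mu_a(A))$ is the conditional expectation of $\prod_ae^{b1_A(y_a)}$ given all the sources. Move the maximum inside this expectation and then condition on $\xi_V$ alone. The result is a quantity of the form $T_{N_s}$, so $\ln\mathbf Ee^{Z_\omega}\le h(N_s)$. By (7) and the inequality $N_s\ge\rho/p_s=n\rho^{1-s}$,

$$\ln\mathbf Ee^{D_s/p_s}\le\frac{h(N_s)}{N_sp_s}\le\frac{h(n\rho^{1-s})}\rho .$$

Hölder's inequality with the weights $(1-\rho)\rho^s=(1-\rho)np_s$ now gives

$$\ln\mathbf E\exp\Bigl((1-\rho)n\sum_sD_s\Bigr)\le(1-\rho)\Sigma.$$

Markov's inequality yields (11). The class of complements has the same growth function as $S$, so each one-sided bound below need only be doubled.

2°. To prove (10), take $b=4\varepsilon$ and $h=h_d$. This function is positive and concave, so $h_d(N)/N$ is nonincreasing. Moreover,

$$h_d(n\rho^{1-s})\le h_d(n)+d\max(s-1,0)\ln(1/\rho).$$

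Since $\ln(1/\rho)\le(1-\rho)/\rho$ and $\tau\le be^b$, we obtain

$$(1-\rho)\Sigma\le\frac1\rho\Bigl[h_d(n)+\frac{d\rho^2\ln(1/\rho)}{1-\rho}\Bigr]\le\frac{h_d(n)+d}\rho\le\frac H\rho.$$

The exponent in (11) is thus at most $-2\varepsilon^2n+2\rho\varepsilon^2n+H/\rho$. Choose $\rho=\sqrt{H/(2\varepsilon^2n)}$. If this number is at least $1$, then (10) is trivial.

3°. To prove (9), put

$$t=\varepsilon^2n/8,\qquad B=\ln m^S(\lceil2n\rceil),\qquad B'=B+\ln2.$$

We may assume that $\varepsilon\le1$ and $B'<t$, for otherwise there is nothing to prove. Take $b=\varepsilon$, so that $\tau\le1.72\varepsilon$. We bound $T_N$ in two ways.

Let $y=B/(2n)\le1/16$ and $z=e^y-1\le1.033y$. Then $\tau z\le\f{16}{9}\varepsilon y\le\frac19$, whence

$$-\ln(1-\tau z)\le\tfrac98\tau z\le\varepsilon B/n.$$

By (4), $m^S(r)\le e^B+(1+z)^r$ for every $r$. Lemma 1 gives $T_N\le e^B+e^{\varepsilon BN/n}$, and hence

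$$\ln T_N\le B'\max(1,\varepsilon N/n).\tag{12}$$

Next, $m^S(\lceil2n\rceil)<e^t<2^{\lceil2n\rceil}$, so the dimension of $S$ is at most $d:=t/\ln2$. For this $d$ we have $\tau n/d\le9.54/\varepsilon$. Thus (5) gives, for $\theta\ge9$,

$$h_d(\theta n)\le d\ln\bigl[e(e+9.54\,\theta/\varepsilon)\bigr]\le d\ln(27\theta/\varepsilon).\tag{13}$$

Take for $h$ the minimum of $h_d$ and the right-hand side of (12), and let $\rho=1/3$. Then $\Sigma=\sum_{i\ge-1}3^{-i}h(3^in)$. Choose the integer $k\ge0$ for which $3^{-k-1}<\varepsilon\le3^{-k}$. By (12), the terms with $i\le k+1$ contribute at most

$$B'\Bigl(\sum_{i=-1}^k3^{-i}+3^{-k}\Bigr)\le5B'.$$

By (13), the other terms contribute at most

$$d\ln3\sum_{i\ge k+2}(i+k+4)3^{-i}=t\log_23\cdot\frac{2k+13/2}{6\cdot3^k}<2t.$$

Since $n(b\varepsilon-b^2/8)=7t$, the right-hand side of (11) is at most $e^{-(10/3)(t-B')}\le e^{B'-t}$. This proves (9).

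The corollary follows from (9), (2) and the Borel–Cantelli lemma.

For fixed $d$ and $\varepsilon$, the exponent in (10) is $-(2-o(1))\varepsilon^2n$ as $n\to\infty$. No constant larger than $2$ is valid for all $\varepsilon$, as one sees by repeating each of $n$ tosses of a fair coin $\kappa$ times.

**5. The rate of convergence and the sample size.** The next theorem removes the logarithm in (10), and allows some sources to be used more heavily than others.

**Theorem 2.** *Let $S$ have dimension at most $d$, where $d\ge1$. Let $\lambda_i$ be admissible weights, and put $\sigma^2=l^{-2}\sum_i\lambda_i^{-1}$. Then $\mathbf E\pi^{(l)}\le4K\sigma\sqrt d$ and, for $0<r<1$ and $u\ge0$,*

$$\mathbf P\Bigl\{\pi^{(l)}>\frac\sigma{1-r}\Bigl(\frac{K\sqrt d}r+\sqrt{\frac u2}\Bigr)\Bigr\}\le e^{-u}.\tag{14}$$

*Here $K$ is the constant of Lemma 2. One may always take $\sigma^2=\kappa/l$.*

PROOF. Put $\rho=r^2$ and apply (6) to $g(i,\mu)=L\mu(A)/(l\lambda_i)$. Its left-hand side becomes $\nu_A-P_A$. Hence $\pi^{(l)}\le\sum_sD_s$, where now

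$$D_s=\frac{\langle Z_\omega\rangle_s}{N_s},\qquad Z_\omega=\max_A\Bigl|\sum_aw_a(\mu_a(A)-\mu_a'(A))\Bigr|,\qquad w_a=\frac L{l\lambda_{i_a}}.$$

By Lemma 3(b) and Jensen's inequality, the estimate of Lemma 2 holds for $Z_\omega$, with $v=\sum_aw_a^2$. Note that $\langle v\rangle_s=N_sL\sigma^2$. Apply (7) to $\beta p_sZ_\omega$, and use $\langle\sqrt v\rangle_s\le\sqrt{\langle v\rangle_s}$ and $N_s\ge L\rho^{1-s}$. We get

$$\ln\mathbf Ee^{\beta D_s}\le\beta K\sigma\sqrt{\frac{dL}{N_s}}+\frac{\beta^2p_sL\sigma^2}8\le\beta K\sigma\sqrt d\,r^{s-1}+\frac{\beta^2\sigma^2r^{2s}}8 .$$

Hölder's inequality with the weights $(1-r)r^s$ gives

$$\ln\mathbf Ee^{\beta\pi^{(l)}}\le\frac{\beta K\sigma\sqrt d}{r(1-r)}+\frac{\beta^2\sigma^2}{8(1-r)^2}.$$

Markov's inequality, optimized over $\beta$, yields (14). Taking $r=1/2$ and letting $\beta\to0$ gives the bound for the mean.

In particular, $\pi^{(l)}\le\varepsilon$ with probability at least $1-\eta$ as soon as

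$$l\ge\frac\kappa{\varepsilon^2}\Bigl(4K\sqrt d+\sqrt{2\ln(1/\eta)}\Bigr)^2.$$

One might suspect that these results are formal consequences of the concentration that (3) gives for the observations themselves. They are not.

Example 4. For $1\le i<k\le l$ let $g_{ik}$ be independent uniform binary strings. Their lengths are defined recursively: $g_{ik}$ is as long as $z_i$, where $z_1=0$ is a single bit and, for $i>1$, $z_i$ is the concatenation of all $g_{ab}$ with $a<i$. Let $x_k$ consist of the label $k$, the strings $g_{kr}$ for $r>k$, and the sums $g_{ik}+z_i$ modulo $2$ for $i<k$.

Integrate out the $g_{ik}$ in decreasing order of $i$. At its turn, $g_{ik}$ occurs in just one component of $x_i$ and one of $x_k$, and each of these components is uniform given the remaining strings. The Cauchy–Schwarz inequality therefore gives

$$\mathbf E\prod_kf_k(x_k)^{1/2}\le\prod_k(\mathbf Ef_k(x_k))^{1/2}$$

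for all $f_k\ge0$. This is exactly what (3) gives in Example 2.

Now let $S$ be the finite class of all possible sets $\{x_1,\dots,x_l\}$. Each $x_k$ is uniform on at least $2^{l-1}$ values, so $\pi^{(l)}\ge1-2^{1-l}$ always. Yet $S$ has dimension at most $2$. Indeed, for $a<i<k$ the pair $x_i,x_k$ determines $z_i$, and hence $x_a$. So among any three points of a member of $S$, every member containing the last two also contains the first.

## 2. Necessary and Sufficient Conditions

**6. Some properties of a pattern.** For an irregular pattern, $\kappa$ does not give the correct rate. For $t>0$ put

$$\Lambda(t)=\max_q\frac1l\sum_{i=1}^l\min\bigl(1,\sqrt{t\,q(J_i)}\bigr),$$

where the maximum is over probability distributions $q$ on $\{1,\dots,M\}$. Clearly $\Lambda(t)\le\Lambda(kt)\le\sqrt k\,\Lambda(t)$ for $k\ge1$.

Since $\sum_iq(J_i)\le\kappa$, we have $\Lambda(t)\le\min(1,\sqrt{t\kappa/l})$. Equality holds when all the $J_i$ have the same size and every source enters exactly $\kappa$ observations, as in Examples 1–3; it suffices to take $q$ uniform.

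**Lemma 4.** *For every $t>0$ there are a set of indices $I$, omitting at most $l\Lambda(t)$ of them, and weights $(\lambda_i)_{i\in I}$, admissible for the observations with $i\in I$, such that*

$$l^{-2}\sum_{i\in I}\lambda_i^{-1}\le3\Lambda(t)^2/t.$$

PROOF. Write $\Lambda=\Lambda(t)$ and $\varphi(z)=\sqrt{z/(1+z)}$. Choose $q$ to maximize $\sum_i\varphi(z_i)$, where $z_i=tq(J_i)$. Since $\varphi'(0+)=\infty$, all the $z_i$ are positive; otherwise a small admixture of the uniform distribution would increase the sum.

The derivative of the sum in the direction of the unit mass at $j$ is nonpositive. Since $z\varphi'(z)\le\frac12\min(1,\sqrt z)$, it follows that

$$t\sum_{i:\,j\in J_i}\varphi'(z_i)\le\sum_iz_i\varphi'(z_i)\le\frac{l\Lambda}2.$$

Let $I=\{i:z_i\le1\}$. By the definition of $\Lambda$, at most $l\Lambda$ indices are omitted, and $\sum_{i\in I}\sqrt{z_i}\le l\Lambda$. For $i\in I$ we have $\varphi'(z_i)\ge1/(6\sqrt{z_i})$. Hence the weights $\lambda_i=t/(3l\Lambda\sqrt{z_i})$ are admissible, and they satisfy the required inequality.

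For an integer $d\ge1$, let $\gamma_d$ be the largest fraction of the sets $J_i$ that can be met by $d$ sources. Thus $\kappa/l=\gamma_1\le\gamma_d\le d\kappa/l$.

**Lemma 5.** $\gamma_d\le\Lambda(d)\le\gamma_d+\sqrt{\gamma_d}$.

PROOF. For the first inequality, take $q$ uniform on an optimal set of at most $d$ sources.

For the second, choose $d$ sources in turn, each meeting as many as possible of the $J_i$ not yet met. The successive gains are nonincreasing, and their sum is at most $l\gamma_d$. Consequently every source lies in at most $l\gamma_d/d$ of the remaining sets. For any $q$, the sum of $d\,q(J_i)$ over those sets is then at most $l\gamma_d$. By the Cauchy–Schwarz inequality they contribute at most $\sqrt{\gamma_d}$ to $\Lambda(d)$, and the other sets contribute at most $\gamma_d$.

**7. The exact order of the deviation and the criterion**

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds for every pattern, every integer $d\ge1$ and every $u\ge0$.*

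(a) *For every sample with this pattern and every class of dimension at most $d$,*

$$\mathbf P\{\pi^{(l)}>C\Lambda(d+u)\}\le e^{-u},\qquad\bigl(\mathbf E(\pi^{(l)})^2\bigr)^{1/2}\le C\Lambda(d).$$

(b) *There is a sample with this pattern, depending on $d$ and $u$, in which each $x_i$ is standard normal in $\mathbb R^d$ and*

$$\mathbf P\{\pi^{(l)}>c\Lambda(d+u)\}\ge ce^{-u}$$

*for the class of half-spaces $\{x:(x,\psi)>0\}$ with rational $\psi\neq 0$. This class has dimension $d$.*

*In particular, the supremum of $\mathbf E\pi^{(l)}$ over the samples and classes in* (a) *is within absolute factors of $\Lambda(d)$.*

PROOF OF (a). Apply Lemma 4 with $t=d+u$. The omitted observations contribute at most $\Lambda(t)$ to $\pi^{(l)}$. To the others, if any, apply Theorem 2 with $r=1/2$, and multiply the resulting bound by $|I|/l$. With probability at least $1-e^{-u}$,

$$\pi^{(l)}\le\Lambda(t)+\Lambda(t)\sqrt{3/t}\,\bigl(4K\sqrt d+\sqrt{2u}\bigr)\le(4+7K)\Lambda(t).$$

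The bound for the second moment follows by integration, since $\Lambda(d+u)\le\sqrt{1+u}\,\Lambda(d)$.

PROOF OF (b). 1°. Put $t=d+u$. By continuity we can choose $q$ with all $q_j>0$ such that the numbers $r_i=\sqrt{q(J_i)}$ satisfy

$$\frac1l\sum_i\min(1,r_i\sqrt t)\ge\frac{\Lambda(t)}2.$$

Let the sources be standard normal vectors in $\mathbb R^d$, and set

$$x_i=\frac1{r_i}\sum_{j\in J_i}\sqrt{q_j}\,\xi_j,\qquad G=\sum_{j=1}^M\sqrt{q_j}\,\xi_j.$$

All these vectors are standard normal. Given $G$, the vector $x_i$ is normal with mean $r_iG$ and covariance $1-r_i^2$ times the identity. With $\Phi$ the standard normal distribution function, it follows that

$$\mathbf P\{(x_i,G)>0\mid G\}\ge\Phi(r_i|G|)\ge\tfrac12+\tfrac13\min(1,r_i|G|).$$

Every half-space in the class has probability $1/2$. Almost surely, one of them induces the same subsample as $\{x:(x,G)>0\}$. Hence, on the event $D=\{|G|^2\ge t/4\}$,

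$$\mathbf E(\pi^{(l)}\mid G)\ge\Lambda(t)/12.\tag{15}$$

2°. If $u\le d$, then $\mathbf P(D)\ge\mathbf P(|G|^2\ge d/2)\ge1/12$ by the Paley–Zygmund inequality. If $u>d$, then $D$ occurs whenever the first coordinate of $G$ exceeds $\sqrt{u/2}$. In both cases $\mathbf P(D)\ge c_1e^{-u/2}$, with $c_1>0$ absolute.

By (15), the Cauchy–Schwarz inequality and part (a),

$$\frac{\Lambda(t)}{12}\mathbf P(D)\le\mathbf E\,\pi^{(l)}1_D\le\frac{\Lambda(t)}{24}\mathbf P(D)+C\Lambda(t)\,\mathbf P\{\pi^{(l)}>\Lambda(t)/24\}^{1/2}.$$

Thus $\mathbf P\{\pi^{(l)}>\Lambda(t)/24\}\ge(c_1/(24C))^2e^{-u}$, which proves (b). The last assertion of the theorem follows by taking $u=0$.

**Theorem 4.** *For each $l$, let there be given a pattern with $l$ observations and an integer $d_l\ge1$. In order that $\pi^{(l)}\to0$ in probability for every choice of samples with these patterns and of classes $S_l$ of dimension at most $d_l$, it is necessary and sufficient that*

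$$\lim_{l\to\infty}\gamma_{d_l}=0,$$

*where $\gamma_{d_l}$ is computed for the $l$-th pattern. For bounded $d_l$ this condition is equivalent to $\kappa/l\to0$.*

PROOF. Since $0\le\pi^{(l)}\le1$, convergence in probability is equivalent to $\mathbf E\pi^{(l)}\to0$. By Theorem 3, this holds for every choice if and only if $\Lambda(d_l)\to0$. By Lemma 5, that is equivalent to $\gamma_{d_l}\to0$. The last assertion follows from $\kappa/l\le\gamma_d\le d\kappa/l$.
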